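\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\f}{\mathbf{f}}

\begin{document}

\title{Characterizing the long-short ranking losses\\ of ListFold type that are minimized by sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A long-short portfolio needs a ranking that is accurate at both ends. The ListFold loss of Zhang, Wu and Chen is built for this task: it selects one long-short pair at a time, with probability proportional to a transformation $\psi$ of the score difference. For exponential $\psi$, they proved that the descending order minimizes the loss among lists whose top and bottom halves are already correct. They asked whether this restriction can be dropped, and what happens for other transformations. In this study we remove the restriction and determine all positive nondecreasing $\psi$ for which the conclusion holds. The descending order is a global minimizer, for all scores and all even list lengths, if and only if, on $[0,\infty)$, the function $\log\psi$ is convex and $\psi(x)+\psi(-x)-2\psi(0)$ is nonnegative and superadditive. It then also minimizes every truncation of the loss to its outer pairs. For exponential $\psi$ the minimizer of the full loss is unique, and the excess loss of any list is at least half of the long-short score that the list gives up. The factor one half is optimal at every even length from four on.
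\end{abstract}

\section{Introduction}

A cross-sectional stock strategy turns a set of factors into one score per stock and trades on the order of the scores. Since only the order is used, it is natural to train the scores with learn-to-rank methods from information retrieval \citep{song2017,poh2020,lin2026}. A search engine, however, is judged mainly on the head of its list, while a long-short portfolio earns from both the head and the tail.

\citet{zhang2021} designed the ListFold loss for this situation. It reads a ranking from the outside in, as a sequence of long-short pairs. A basic requirement on such a loss is that it agree with the rule used for prediction: among all arrangements of a given set of scores, the descending one should have the smallest loss. Otherwise the fitted model regards one ranking as the most likely while the investor trades another.

For ListMLE this requirement follows by exchanging neighbors. For ListFold an exchange towards the correct order can increase the loss, and only a conditional result has been available. Theorem 3.2 of \citet{zhang2021} treats the exponential transformation and assumes that the $n$ largest of the $2n$ scores already occupy the first $n$ positions. In portfolio terms, every stock is assumed to be on the correct side. Their appendix settles one more case of the induction step and leaves the rest open, with numerical evidence in its favor. Their conclusion also asks for a characterization of transformation functions. We know of no later work on either question.

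This study makes two contributions. The first is a necessary and sufficient condition on a nondecreasing transformation for the descending order to minimize ListFold over \emph{all} permutations, together with the exact condition for uniqueness (Theorem \ref{thm:main}). The exponential satisfies both, which settles the first open question. The theorem also covers losses that keep only the outer $m$ pairs, as is natural when only the extreme deciles are traded. The second contribution is a lower bound on the excess loss of a list with wrong halves, with the best possible constant (Theorem \ref{thm:gap}).

Section \ref{sec:back} recalls the losses and the earlier results. Section \ref{sec:results} states and proves the two theorems, with one estimate deferred to Appendix \ref{app}. Section \ref{sec:cases} applies them to concrete transformations, position weights and random labels, and Section \ref{sec:concl} lists the questions that remain.

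\section{Backgrounds}\label{sec:back}

\subsection{ListMLE}

ListMLE \citep{xia2008} is the negative log-likelihood of the Plackett-Luce model, which fills a list from the top, one item at a time. Putting two adjacent scores in descending order never increases this loss, so the descending list is a global minimizer. The argument is standard; recent uses include \citet[Proposition 13]{min2026} and, for the least likely ranking, \citet[Theorem 1]{wu2026}. ListMLE has also been truncated to its first steps \citep{xia2009} and weighted by position \citep{lan2014}.

\subsection{ListFold}

Throughout, the transformation function $\psi:\mathbb{R}\to(0,\infty)$ is nondecreasing. No continuity is assumed. Multiplying $\psi$ by a constant does not change the loss below, so we take $\psi(0)=1$ and write
\[
g(x)=\log\psi(x),\qquad H(x)=\psi(x)+\psi(-x)-2 .
\]
Collections of scores are multisets, so equal scores count as different items. We write $S+x$ and $S-x$ for adding and removing one item. Let $Z(S)$ be the sum of $\psi(u-v)$ over ordered pairs of different items of $S$. In terms of unordered pairs,
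\begin{equation}\label{eq:Z}
Z(S)=|S|(|S|-1)+\sum_{\{u,v\}\subseteq S}H(u-v).
\end{equation}

Let $\f=(f_1,\dots,f_{2n})$, where $f_i$ is the score of the stock in position $i$. For $1\le m\le n$ define
\begin{align}
G_m(\f)&=\sum_{i=1}^m g(f_i-f_{2n+1-i}),\notag\\
\cL_m(\f)&=\sum_{i=1}^m\log Z(\{f_i,\dots,f_{2n+1-i}\})-G_m(\f).\label{eq:loss}
\end{align}
Then $\cL_n$ is the ListFold loss, equation (4) of \citet{zhang2021}. It comes from the following experiment. Draw an ordered pair $(u,v)$ of remaining items with probability proportional to $\psi(u-v)$, put $u$ in the highest free position and $v$ in the lowest, and repeat. The probability that the first $m$ draws give the outer $m$ pairs of $\f$ is $e^{-\cL_m(\f)}$. We write $\f^*$ for the descending rearrangement of $\f$.

\subsection{Best-worst Choice}

For $\psi(x)=e^x$, a single draw follows the maxdiff model of best-worst choice \citep{marley2005}. Rankings formed by repeated best and worst choices were studied by \citet{marley2012}. In this language, we ask whether taking the most likely pair at each step produces the most likely ranking.

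\section{Our Results}\label{sec:results}

We first introduce the class of transformations that answers the question, and then prove that it does.

\subsection{Admissible Transformations}

\begin{definition}
We call $\psi$ \emph{admissible} if
\begin{itemize}
\item[(A1)] $g$ is convex on $[0,\infty)$;
\item[(A2)] $H(x)\ge0$ and $H(x+y)\ge H(x)+H(y)$ for all $x,y\ge0$.
\end{itemize}
We call it \emph{strictly admissible} if in addition $H(x)>0$ for all $x>0$.
\end{definition}

The exponential is strictly admissible, since $g(x)=x$ and $H(x)=2\cosh x-2$. We will use four properties of an admissible $\psi$.

\begin{itemize}
\item[(P1)] If $0\le x\le y$, then $0\le H(y)-H(x)\le\psi(y)-\psi(x)$. The first inequality follows from (A2) and the second from $\psi(-y)\le\psi(-x)$.
\item[(P2)] $Z(S)\ge|S|(|S|-1)$, and $Z(S)$ does not increase if the scores are moved so that no pairwise distance increases. This follows from \eqref{eq:Z} and (P1).
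\item[(P3)] If $a\ge u\ge v\ge b$, then $\psi(u-b)\,\psi(a-v)\le\psi(a-b)\,\psi(u-v)$. Indeed, $u-b$ and $a-v$ lie between $u-v\ge0$ and $a-b$ and have the same sum as these endpoints, so (A1) applies.
\item[(P4)] Let $x_1,\dots,x_l\ge0$ and $y_1\ge\dots\ge y_l\ge0$. If, for each $i$, any $i$ of the $x$'s sum to at most $y_1+\dots+y_i$, then $\sum g(x_i)\le\sum g(y_i)$. This is the Tomi\'c--Weyl inequality for a nondecreasing convex function \citep[4.B.2]{marshall2011}.
\end{itemize}
If $\psi$ is strictly admissible, then (A2) and (P1) show that $\psi$ is strictly increasing on $[0,\infty)$.

\subsection{Theoretical Analysis}

An example shows what changes when the halves are wrong. Take $n\ge2$ scores equal to $z>0$ and $n$ scores equal to $0$, and compare
\begin{equation}\label{eq:example}
\f^*=(z,\dots,z,0,\dots,0),\qquad \f=(0,z,\dots,z,0,\dots,0).
\end{equation}
For $k<n$, the values of $Z$ on the central $2k$ positions are respectively
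\begin{equation}\label{eq:exampleZ}
2k(2k-1)+k^2H(z)\qquad\text{and}\qquad 2k(2k-1)+(k^2-1)H(z).
\end{equation}
For exponential $\psi$, every denominator after the first therefore favors the wrong list, while the advantage of $\f^*$ in the numerators is $2z$ however large $n$ is. The denominators cannot be compared one at a time. We will bound their product by a telescoping one.

We need two lemmas. The first extends the counting argument in the proof of Theorem 3.2 of \citet{zhang2021} from the exponential to every admissible $\psi$.

\begin{lemma}\label{lem:exchange}
Let $\psi$ be admissible and $x\le y$. Let $V$ consist of $2k-1$ scores, all at most $y$, of which at least $k$ are at most $x$. Then
\[
Z(V+y)-Z(V+x)\ge H(y-x).
\]
The conclusion also holds if $x\ge y$, all scores in $V$ are at least $y$, and at least $k$ of them are at least $x$.
\end{lemma}

\begin{proof}
The difference is $\sum_{v\in V}[H(y-v)-H(x-v)]$. A term with $v\le x$ is at least $H(y-x)$ by (A2). A term with $x<v\le y$ is at least $-H(v-x)\ge-H(y-x)$. There are more terms of the first kind than of the second. For the last statement, change the sign of every score.
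\end{proof}

The second lemma measures the effect of shifting all the central windows by one place. We label the sorted scores \emph{from the middle outwards},
\[
a_n\ge\dots\ge a_1\ge b_1\ge\dots\ge b_n,
\]
and use $b_0$ as another name for $a_1$. For $1\le k\le n$ put
\[
U_k=\{a_1,\dots,a_k,b_1,\dots,b_{k-1}\},\quad d_k=\psi(a_k-b_{k-1}),\quad t_k=\frac{\psi(a_k-b_k)}{d_k}.
\]
Thus $1=d_1\le d_2\le\cdots$ and $t_k\ge1$. For $k<n$ put
\[
Z_k^-=Z(U_k+b_k),\qquad Z_k^+=Z(U_k+a_{k+1}),\qquad \rho_k=\max\{1,Z_k^-/Z_k^+\}.
\]

\begin{lemma}\label{lem:shift}
If $\psi$ is admissible and $1\le s\le n-1$, then
\[
\prod_{k=s}^{n-1}\rho_k\le d_s\prod_{k=s}^{n-1}t_k^2 .
\]
The inequality is strict if $\psi(a_1-b_{n-1})>1$.
\end{lemma}

\begin{proof}
For $s\le k\le n-1$ we have
\begin{equation}\label{eq:diff}
Z_k^--Z_k^+=\sum_{u\in U_k}\big[H(u-b_k)-H(a_{k+1}-u)\big].
\end{equation}
By (P1), the term of any single $u$ is at most $\psi(u-b_k)-1$. For $2\le i\le k$, the terms of $u=a_i$ and $u=b_{i-1}$ sum to at most
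\begin{equation}\label{eq:pair}
\big[H(a_i-b_k)-H(a_i-b_{i-1})\big]+H(b_{i-1}-b_k).
\end{equation}
The last term of \eqref{eq:pair} is at most the bracket by (A2), and the bracket is at most $\psi(a_i-b_k)-d_i$ by (P1). We use the single bound on $U_s$ and the paired bound for $s<i\le k$, and obtain
\begin{equation}\label{eq:split}
Z_k^--Z_k^+\le\sum_{u\in U_s}\big[\psi(u-b_k)-1\big]+2\sum_{i=s+1}^k\big[\psi(a_i-b_k)-d_i\big].
\end{equation}

Let $X$ be either $U_s$ or the empty set. For $s\le k\le n$ put $X_k=X\cup\{a_i:s<i\le k\}$ and
\[
B_k=\sum_{u\in X_k}\psi(u-b_{k-1}),\quad C_k=\sum_{u\in X_k}\psi(u-b_k),\quad R_k=|X|+\sum_{i=s+1}^k d_i .
\]
Then $E_k^X:=C_k-R_k\ge0$, and the right side of \eqref{eq:split} is $E_k^{U_s}+E_k^\emptyset$. Hence
\begin{equation}\label{eq:two}
\rho_k\le\big(1+E_k^{U_s}/Z_k^+\big)\big(1+E_k^{\emptyset}/Z_k^+\big).
\end{equation}
We treat the two factors in the same way. The definitions and (P3) give
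\begin{equation}\label{eq:rec}
B_{k+1}=C_k+d_{k+1},\qquad R_{k+1}=R_k+d_{k+1},\qquad C_k\le t_kB_k .
\end{equation}

The key estimate is
\begin{equation}\label{eq:key}
Z_k^+\ge R_kB_{k+1}/d_{k+1}.
\end{equation}
To prove it, put $w_u=\psi(u-b_k)/d_{k+1}\le1$ for $u\in X_{k+1}$. The right side of \eqref{eq:key} is $R_k\sum_uw_u$. Since $|X|\le|X_{k+1}|-1$, (P2) gives
\[
|X|\sum_{u\in X_{k+1}}w_u\le Z(X_{k+1}).
\]
For $s<i\le k$ and $u\in X_{k+1}$ we have $a_{k+1}\ge u\ge b_{i-1}\ge b_k$, so (P3) gives
\[
d_iw_u\le\frac{\psi(a_{k+1}-b_{i-1})\,\psi(u-b_k)}{\psi(a_{k+1}-b_k)}\le\psi(u-b_{i-1}).
\]
The items $b_s,\dots,b_{k-1}$ are not in $X_{k+1}$. Adding these bounds therefore uses each ordered pair of $U_k+a_{k+1}$ at most once, which proves \eqref{eq:key}.

Put $\Phi_k=B_k/R_k$. When $R_k>0$, \eqref{eq:key} and \eqref{eq:rec} give
\begin{equation}\label{eq:tele}
1+\frac{E_k^X}{Z_k^+}\le1+\frac{d_{k+1}(C_k-R_k)}{R_k(C_k+d_{k+1})}
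=\frac{C_k}{R_k}\cdot\frac{R_{k+1}}{B_{k+1}}\le t_k\frac{\Phi_k}{\Phi_{k+1}} .
\end{equation}
We have $R_k=0$ only for $X=\emptyset$ and $k=s$. There we set $\Phi_s=1$. The inequality between the two ends of \eqref{eq:tele} still holds, because $E_s^\emptyset=0$ and $\Phi_{s+1}=1$.

Now multiply \eqref{eq:tele} over $s\le k\le n-1$. At the start, $\Phi_s\le d_s$ for $X=U_s$ and $\Phi_s=1$ for $X=\emptyset$. At the end, $\Phi_n=1+E_{n-1}^X/R_n\ge1$. With \eqref{eq:two} this proves the inequality. Strictness follows from $E_{n-1}^{U_s}\ge\psi(a_1-b_{n-1})-1$.
\end{proof}

\begin{theorem}\label{thm:main}
For a positive nondecreasing $\psi$ with $\psi(0)=1$, the following are equivalent.
\begin{itemize}
\item[(a)] $\cL_n(\f)\ge\cL_n(\f^*)$ for all $n\ge1$ and all $\f\in\mathbb{R}^{2n}$.
\item[(b)] $\psi$ is admissible.
\item[(c)] $\cL_m(\f)\ge\cL_m(\f^*)$ for all $1\le m\le n$ and all $\f\in\mathbb{R}^{2n}$.
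\end{itemize}
Moreover, (a) holds with strict inequality for every $\f\ne\f^*$ if and only if $\psi$ is strictly admissible. In that case, equality in (c) forces $\f$ and $\f^*$ to agree in their first $m$ and last $m$ entries.
\end{theorem}

\begin{proof}
Clearly (c) implies (a). Throughout, $W_k$ and $T_k$ denote the scores in the central $2k$ positions of $\f^*$ and of $\f$. With $s=n-m+1$ and $\Gamma=G_m(\f^*)-G_m(\f)$,
\begin{equation}\label{eq:excess}
\cL_m(\f)-\cL_m(\f^*)=\Gamma-\sum_{k=s}^{n-1}\log\frac{Z(W_k)}{Z(T_k)} .
\end{equation}

\medskip\noindent\emph{(a) implies (b).} Let $m=n$ and $x,y\ge0$. For $\f=(0,x,0,0)$, the excess loss \eqref{eq:excess} equals $\log(1+H(x)/2)$. So $H(x)\ge0$, and the strict form of (a) gives $H(x)>0$ for $x>0$.

For $\f=(x,x+y,0,\dots,0,-y)$ of length $2n$, the excess loss is
\[
g(x+2y)+g(x)-2g(x+y)+\log\frac{2n-2+H(x+y)}{2n-2+H(x)} .
\]
Letting $n\to\infty$ shows that $g$ is midpoint convex on $[0,\infty)$. Since $g$ is monotone, it is convex there.

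Finally let $\f=(x,x+y,\dots,x+y,0,\dots,0)$, with $n-1$ copies of $x+y$ and $n$ zeros. Then $\Gamma=0$. Put $\varepsilon=H(x)+H(y)-H(x+y)$. For $k<n$, equation \eqref{eq:Z} gives
\[
Z(T_k)=2k(2k-1)+k^2H(x+y),\qquad Z(W_k)=Z(T_k)+k\varepsilon-H(y).
\]
These numbers do not depend on $n$. If $\varepsilon>0$, then $\log(Z(W_k)/Z(T_k))$ is asymptotic to a positive multiple of $1/k$, and \eqref{eq:excess} tends to $-\infty$ as $n\to\infty$. Hence $\varepsilon\le0$, which completes (A2).

\medskip\noindent\emph{(b) implies (c).} We use induction on $m$, for all $n\ge m$ at once, and remove the outer pair as in \citet{zhang2021}. The case $m=1$ holds because $g$ is nondecreasing. For $m\ge2$,
\begin{equation}\label{eq:peel}
\cL_m(\f)=\log Z(W_n)-g(f_1-f_{2n})+\cL_{m-1}(f_2,\dots,f_{2n-1}).
\end{equation}
If $f_1<f_{2n}$, exchanging these two entries does not increase the loss. By induction, sorting the interior $(f_2,\dots,f_{2n-1})$ does not increase it either. So assume that $f_1\ge f_{2n}$ and that the interior is descending.

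\medskip\noindent\emph{Case 1: $f_1=a_p$ and $f_{2n}=b_q$.} The differences $f_i-f_{2n+1-i}$, $i\le m$, are nonnegative, and any $l$ of them sum to at most the first $l$ such differences of $\f^*$. So $\Gamma\ge0$ by (P4). For $k<n$, the window $T_k$ arises from $W_k$ by replacing $a_p$ with $a_{k+1}$ if $p\le k$, and then $b_q$ with $b_{k+1}$ if $q\le k$. Lemma \ref{lem:exchange} applies to each replacement. Thus $Z(T_k)\ge Z(W_k)$, and \eqref{eq:excess} is nonnegative. For later use, the lemma also gives
\begin{equation}\label{eq:strict1}
Z(T_{n-1})\ge Z(W_{n-1})+H(a_n-a_p)+H(b_q-b_n).
\end{equation}

\medskip\noindent\emph{Case 2: $f_1$ and $f_{2n}$ come from the same half.} The map $\f\mapsto(-f_{2n},\dots,-f_1)$ preserves $\cL_m$ and $G_m$. So we may assume $f_1=b_p$ and $f_{2n}=b_q$ with $p<q$. We may also assume $b_p<a_1$, since otherwise $f_1=a_1$ and Case 1 applies. Counted from the middle, the $k$-th interior pair of $\f$ is
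\begin{equation}\label{eq:pairs}
\begin{cases}
(a_{k+1},b_{k-1}),&1\le k\le p,\\
(a_{k+1},b_k),&p<k<q,\\
(a_{k+1},b_{k+1}),&q\le k\le n-1.
\end{cases}
\end{equation}
Raise all scores below $b_p$ to $b_p$, that is, put $\tilde b_k=b_{\min(k,p)}$. A reduction of this kind appears in the appendix of \citet{zhang2021}. For the rest of this case, $U_k,d_k,t_k,Z_k^\pm,\rho_k$ refer to the scores $a_k,\tilde b_k$. In particular $t_k=1$ for $k>p$. The windows $W_k,T_k$ and the number $\Gamma$ still refer to the original scores.

We first bound the denominators, by showing that
\begin{equation}\label{eq:den}
Z(W_k)/Z(T_k)\le\rho_k\qquad(1\le k\le n-1).
\end{equation}
For $k\le p$ the ratio equals $Z_k^-/Z_k^+$. For $k>p$ let $V=W_k-b_p$. If $k<q$, then $T_k=V+a_{k+1}$. If $k\ge q$, then $T_k$ arises from $V+a_{k+1}$ by replacing $b_q$ with $b_{k+1}$, and Lemma \ref{lem:exchange} applies. Raising $b_{p+1},\dots,b_k$ to $b_p$ turns $V$ into $U_k$. So in both situations (P2) yields
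\[
Z(T_k)\ge Z(V+a_{k+1})\ge Z_k^+ .
\]
Furthermore,
\[
Z(W_k)-Z(V+a_{k+1})=\sum_{v\in V}\big[H(v-b_p)-H(a_{k+1}-v)\big].
\]
By (A2), a term with $v\le b_p$ is at most $-H(a_{k+1}-b_p)$, which is its value at $v=b_p$. So the sum is at most $Z_k^--Z_k^+$. Therefore $Z(W_k)/Z(T_k)\le1+\max\{0,Z_k^--Z_k^+\}/Z_k^+=\rho_k$.

Next we bound the numerators, by showing that
\begin{equation}\label{eq:num}
\Gamma\ge\log d_s+2\sum_{k=s}^{n-1}\log t_k .
\end{equation}
Let $j=\max(s,p+1)\le n$. Consider the outer pair of $\f$ together with the interior pairs with $k\ge j$. Their upper entries are $b_p,a_{j+1},\dots,a_n$, and their lower entries are different items among $b_1,\dots,b_n$. We apply (P4) with the sequence $a_n-b_n,\dots,a_{j+1}-b_{j+1},b_p-b_j$, and then (P3) with $u=v=b_p$. It follows that these pairs contribute to $G_m(\f)$ at most
\[
\sum_{k=j+1}^ng(a_k-b_k)+g(b_p-b_j)\le\sum_{k=j}^ng(a_k-b_k)-g(a_j-b_p).
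\]
The other pairs counted in $G_m(\f)$ have $s\le k<j$, hence $k\le p$, and they are of the first type in \eqref{eq:pairs}. Therefore
\[
\Gamma\ge g(a_s-\tilde b_s)+\sum_{k=s}^{j-1}\big[g(a_{k+1}-\tilde b_{k+1})-g(a_{k+1}-\tilde b_{k-1})\big].
\]
The first term is $\log(d_st_s)$. By (P3), the $k$-th bracket is at least $\log t_{k+1}+\log t_k$. Since $t_k=1$ for $k\ge j$, this proves \eqref{eq:num}.

By \eqref{eq:den}, \eqref{eq:num} and Lemma \ref{lem:shift}, the excess loss \eqref{eq:excess} is nonnegative.

\medskip\noindent\emph{Uniqueness.} We saw above that strict admissibility is necessary. Suppose that it holds and that $\cL_m(\f)=\cL_m(\f^*)$. We claim that $(f_1,f_{2n})=(a_n,b_n)$. For $m=1$ this holds because $g$ is strictly increasing on $[0,\infty)$. Let $m\ge2$. If $f_1<f_{2n}$, the exchange would strictly lower the loss, so $f_1\ge f_{2n}$. After sorting the interior we still have a minimizer. Case 2 is impossible: there $\psi(a_1-\tilde b_{n-1})=\psi(a_1-b_p)>1$, so Lemma \ref{lem:shift} is strict. In Case 1, \eqref{eq:strict1} forces $a_p=a_n$ and $b_q=b_n$. This proves the claim, and induction through \eqref{eq:peel} finishes the proof.
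\end{proof}

Theorem \ref{thm:main} says that the denominators never cancel more than the whole advantage of $\f^*$ in the numerators. Under one more condition, which the exponential satisfies, they cancel at most half of it.

\begin{theorem}\label{thm:gap}
Let $\psi$ be admissible, with $\psi(x)\psi(-x)\ge1$ for all $x$. Then for all $\f\in\mathbb{R}^{2n}$,
\begin{equation}\label{eq:gap}
\cL_n(\f)-\cL_n(\f^*)\ge\tfrac12\big(G_n(\f^*)-G_n(\f)\big).
\end{equation}
For $\psi(x)=e^x$ this reads
\[
\cL_n(\f)-\cL_n(\f^*)\ge\sum_{i=1}^n(f_i^*-f_i),
\]
and for this $\psi$ the factor $\frac12$ in \eqref{eq:gap} cannot be increased for any $n\ge2$.
\end{theorem}

\begin{proof}
We must show that $\f^*$ minimizes $J_n=\cL_n+\frac12G_n$. This is clear for $n=1$. The function $J_n$ satisfies \eqref{eq:peel} with $g/2$ in place of $g$. By induction on $n$ we may thus again assume that $f_1\ge f_{2n}$ and that the interior is descending. We have
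\[
J_n(\f)-J_n(\f^*)=\frac\Gamma2-\sum_{k=1}^{n-1}\log\frac{Z(W_k)}{Z(T_k)} .
\]
In Case 1 this is nonnegative as before. In Case 2, \eqref{eq:den} and \eqref{eq:num} with $s=1$ show that it is at least $\sum_{k=1}^{n-1}\log(t_k/\rho_k)$. This sum is nonnegative by Lemma \ref{lem:sharp} in the appendix.

For exponential $\psi$ we have $G_n(\f)=2\sum_{i\le n}f_i-\sum_{i\le2n}f_i$, which gives the second display. For the lists \eqref{eq:example}, $G_n(\f^*)-G_n(\f)=2z$. By \eqref{eq:exampleZ}, as $z\to\infty$ their losses differ by
\[
2z-\log\cosh z-\sum_{k=2}^{n-1}\log\frac{k^2}{k^2-1}+o(1)=z+\log\frac n{n-1}+o(1).
\]
The ratio to $2z$ tends to $\frac12$.
\end{proof}

\begin{remark}
For exponential $\psi$, $G_n(\f)$ is the score of the portfolio that buys the first $n$ stocks of the list and sells the others. The right side of \eqref{eq:gap} vanishes exactly on the lists covered by Theorem 3.2 of \citet{zhang2021}, and it is positive on all other lists. Their example $(1,5,4,0)$ has excess loss about $4.1$, and the bound gives $3$.
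\end{remark}

\section{Case studies}\label{sec:cases}

\subsection{Transformation Functions}

Suppose that $\log\psi$ is convex on the whole line. Then $H$ is even and convex with $H(0)=0$, so (A2) holds. Also $\psi(x)\psi(-x)\ge1$, so both theorems apply. Strictly admissible examples are $(1+e^x)/2$, $\max(1,e^x)$ and every finite mixture of exponentials $e^{cx}$ with $c>0$.

In the other direction, a nonconstant admissible $\psi$ must grow at least exponentially. Indeed, if $g=0$ on $[0,\infty)$, then $H\ge0$ forces $\psi\equiv1$, and otherwise (A1) forces $g$ to grow at least linearly. This recovers the failure of the sigmoid found by \citet{zhang2021}. It also excludes the Gaussian distribution function, the softplus $\log(1+e^x)$ and every other nonconstant transformation of polynomial growth.

The values of $\psi$ at negative arguments matter too. The function
\[
\psi(x)=\max\{e^x,\min(1,\tfrac32e^x)\}
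\]
equals $e^x$ on $[0,\infty)$ and has $H>0$ on $(0,\infty)$. At $c=\log\frac32$, however, $H(2c)=\frac{11}{12}<1=2H(c)$. So for this $\psi$ sorting is not optimal on some list.

\subsection{Position Weights}

An investor may weight the outer pairs more heavily, as \citet{lan2014} do for the top positions in ListMLE. Give step $i$ of ListFold the weight $\lambda_i$, where $\lambda_1\ge\dots\ge\lambda_n\ge\lambda_{n+1}=0$. The weighted loss is $\sum_{m=1}^n(\lambda_m-\lambda_{m+1})\cL_m$. By Theorem \ref{thm:main}(c), the descending list minimizes it for every admissible $\psi$ and all such weights.

\subsection{Random Labels}

So far the scores were fixed and the list varied. Now let the observed ranking $y$ have distribution $\mu$. For a vector $\theta$ with one score per stock, let $P_\theta$ be the distribution on rankings given by the experiment in Section \ref{sec:back}. The expected ListFold loss is $Q(\theta)=-\sum_y\mu(y)\log P_\theta(y)$. Under the permutation level 0-1 loss, a prediction $\hat y$ has regret $\max_y\mu(y)-\mu(\hat y)$.

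\begin{corollary}
The transformation $\psi$ is admissible if and only if the following holds for every $n$ and every $\mu$ of the form $P_{\theta_0}$: whenever $\hat y$ sorts a score vector $\theta$ in descending order,
\[
\max_y\mu(y)-\mu(\hat y)\le\sqrt{2\,\big(Q(\theta)-\min Q\big)} .
\]
\end{corollary}

\begin{proof}
The vector $\theta_0$ minimizes $Q$, and $Q(\theta)-\min Q=\mathrm{KL}(\mu\,\|\,P_\theta)$. If $\psi$ is admissible, Theorem \ref{thm:main} gives $P_\theta(\hat y)\ge P_\theta(y)$ for all $y$. Hence $\mu(y)-\mu(\hat y)\le\|\mu-P_\theta\|_1$, and Pinsker's inequality $\|\mu-P_\theta\|_1\le\sqrt{2\,\mathrm{KL}(\mu\,\|\,P_\theta)}$ gives the bound. Conversely, the bound at $\theta=\theta_0$ is statement (a) of Theorem \ref{thm:main}.
\end{proof}

Some assumption on $\mu$ is needed, even for the exponential. Let $n\ge2$. Give probability $\frac12$ to a ranking $y^*$, and $\frac14$ to each of two rankings whose top half consists of the bottom half of $y^*$. The expectation of $G_n$ is then zero for every $\theta$, so $\theta=0$ minimizes $Q$ by (P2). Small perturbations of $0$ produce every order with nearly minimal loss, although $y^*$ is the only optimal prediction. Consistency for \emph{all} label distributions, as in Definition 2 of \citet{zhang2021}, therefore fails.

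\section{Conclusion}\label{sec:concl}

Exponential ListFold is minimized by the descending list and by no other, with no assumption on the two halves. Among nondecreasing transformations, the optimality of sorting is equivalent to two explicit conditions, one on the numerators and one on the denominators of the loss. These conditions also cover truncated and position-weighted losses, and they characterize consistency when the labels follow the model. For the exponential we have found the sharp price of putting stocks on the wrong side.

Several questions remain. Our proof of necessity uses long lists, so more transformations may work at a fixed length. We have not determined all $\psi$ for which \eqref{eq:gap} holds, nor those for which a minimizer merely separates the two halves. This study is also purely theoretical, and whether other admissible transformations improve on the exponential in trading is untested.

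\begin{thebibliography}{99}

\bibitem[Lan et al.(2014)]{lan2014}
Lan, Y., Zhu, Y., Guo, J., Niu, S. and Cheng, X., Position-aware ListMLE: a sequential learning process for ranking. In \emph{UAI}, 2014.

\bibitem[Lin et al.(2026)]{lin2026}
Lin, Y., Su, Y. and Yang, Y., LambdaRankIC: directly optimizing rank IC for financial prediction. arXiv:2605.00501, 2026.

\bibitem[Marley and Louviere(2005)]{marley2005}
Marley, A.A.J. and Louviere, J.J., Some probabilistic models of best, worst, and best-worst choices. \emph{Journal of Mathematical Psychology}, 2005, \textbf{49}, 464--480.

\bibitem[Marley and Pihlens(2012)]{marley2012}
Marley, A.A.J. and Pihlens, D., Models of best-worst choice and ranking among multiattribute options (profiles). \emph{Journal of Mathematical Psychology}, 2012, \textbf{56}, 24--34.

\bibitem[Marshall et al.(2011)]{marshall2011}
Marshall, A.W., Olkin, I. and Arnold, B.C., \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, 2011.

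\bibitem[Min and Gomes(2026)]{min2026}
Min, Y. and Gomes, C.P., Learning unbiased permutations via flow matching. arXiv:2605.16755, 2026.

\bibitem[Poh et al.(2020)]{poh2020}
Poh, D., Lim, B., Zohren, S. and Roberts, S., Building cross-sectional systematic strategies by learning to rank. arXiv:2012.07149, 2020.

\bibitem[Song et al.(2017)]{song2017}
Song, Q., Liu, A. and Yang, S.Y., Stock portfolio selection using learning-to-rank algorithms with news sentiment. \emph{Neurocomputing}, 2017, \textbf{264}, 20--28.

\bibitem[Wu et al.(2026)]{wu2026}
Wu, X., Qian, J., Liu, P., Aggarwal, V. and Chen, J., Distributionally robust listwise preference optimization. arXiv:2607.01715, 2026.

\bibitem[Xia et al.(2008)]{xia2008}
Xia, F., Liu, T.-Y., Wang, J., Zhang, W. and Li, H., Listwise approach to learning to rank: theory and algorithm. In \emph{ICML}, 2008.

\bibitem[Xia et al.(2009)]{xia2009}
Xia, F., Liu, T.-Y. and Li, H., Statistical consistency of top-$k$ ranking. In \emph{NIPS}, 2009.

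\bibitem[Zhang et al.(2021)]{zhang2021}
Zhang, X., Wu, L. and Chen, Z., Constructing long-short stock portfolio with a new listwise learn-to-rank algorithm. arXiv:2104.12484, 2021.

\end{thebibliography}

\appendix
\section{A sharper bound for the shifted windows}\label{app}

Theorem \ref{thm:gap} needs Lemma \ref{lem:shift} for $s=1$ with the exponent $2$ replaced by $1$. We keep the notation $U_k,d_k,t_k,Z_k^\pm,\rho_k$.

\begin{lemma}\label{lem:sharp}
If $\psi$ is admissible, $\psi(x)\psi(-x)\ge1$ for all $x$, and $n\ge2$, then $\prod_{k=1}^{n-1}\rho_k\le\prod_{k=1}^{n-1}t_k$.
\end{lemma}

\begin{proof}
This time we sum over all of $U_k$. Put
\[
B_k=\sum_{u\in U_k}\psi(u-b_{k-1}),\quad C_k=\sum_{u\in U_k}\psi(u-b_k),\quad R_k=1+\sum_{i=2}^k(d_i+1).
\]
Termwise comparison and (P3) give
\[
B_1=1,\qquad B_{k+1}=C_k+d_{k+1}+1,\qquad R_k\le B_k\le C_k\le t_kB_k .
\]
In \eqref{eq:diff}, use the single bound for $u=a_1$ and \eqref{eq:pair} for $2\le i\le k$. Applying (P1) to both parts of \eqref{eq:pair} gives
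\begin{equation}\label{eq:A1}
Z_k^--Z_k^+\le C_k-R_k .
\end{equation}

Define $Y_1=1$ and $Y_{k+1}=\rho_kY_kB_{k+1}/C_k$. We will prove by induction that
\[
(\mathrm{I}_k)\ \ Y_k\le R_k\quad(k\le n),\qquad
(\mathrm{II}_k)\ \ Y_k\Big(1+\frac{C_k}{d_{k+1}}\Big)\le Z_k^+\quad(k\le n-1).
\]
The lemma follows from $(\mathrm I_n)$, because
\[
\prod_{k=1}^{n-1}\rho_k=Y_n\prod_{k=1}^{n-1}\frac{C_k}{B_{k+1}}\le\frac{Y_n}{B_n}\prod_{k=1}^{n-1}t_k
\quad\text{and}\quad Y_n\le R_n\le B_n .
\]
Both statements hold for $k=1$, since $R_1=1$, $C_1\le d_2$ and $Z_1^+\ge2$.

Assume both for some $k\le n-1$. Drop the index $k$ from $Y_k,R_k,C_k,\rho_k$, and put $d=d_{k+1}$ and $M=\rho Z_k^+=\max(Z_k^-,Z_k^+)$. From $(\mathrm{II}_k)$ we get
\begin{equation}\label{eq:A2}
\rho Y\,\frac{C+d}{d}\le M .
\end{equation}
From \eqref{eq:A1}, $(\mathrm I_k)$ and $(\mathrm{II}_k)$ we get
\begin{equation}\label{eq:A3}
\rho Y\le Y+(C-R)\frac{Y}{Z_k^+}\le R+\frac{(C-R)d}{C+d}=\frac{C(R+d)}{C+d}.
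\end{equation}
Since $R\le C$, it follows that $Y_{k+1}\le(R+d)\frac{C+d+1}{C+d}\le R+d+1$. This is $(\mathrm I_{k+1})$.

Now let $k\le n-2$. Since $d_{k+2}\ge t_{k+1}d$, we have $C_{k+1}/d_{k+2}\le B_{k+1}/d$. So the left side of $(\mathrm{II}_{k+1})$ is at most
\begin{align}
\rho Y\,\frac{(C+d+1)(C+2d+1)}{Cd}
&=\rho Y\,\frac{C+d}{d}+\rho Y\,\frac{(d+1)(2C+2d+1)}{Cd}\notag\\
&\le M+\Big(1+\frac1d\Big)(2R+2d+1)\notag\\
&\le M+2\Big(1+\frac1d\Big)R+2d+4 .\label{eq:A4}
\end{align}
The first inequality uses \eqref{eq:A2}, \eqref{eq:A3} and $R\le C$. The second uses $d\ge1$.

It remains to bound $Z_{k+1}^+$ from below. Let $h=H+2$. Then $h\ge\psi+1/\psi$ by hypothesis. Put
\[
D^+=\sum_{u\in U_k}h(a_{k+1}-u),\qquad D^-=\sum_{u\in U_k}h(u-b_k),
\]
so that $Z_k^\pm=Z(U_k)+D^\pm$. In either sum the item $a_1$ contributes at least $2$. For $2\le i\le k$, the items $a_i$ and $b_{i-1}$ together contribute at least
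\[
h(a_i-b_{i-1})+2\ge(d_i+1)\Big(1+\frac1{d_i}\Big)\ge(d_i+1)\Big(1+\frac1d\Big).
\]
Hence $D^\pm\ge2+(1+1/d)(R-1)$. Lowering $a_{k+2}$ to $a_{k+1}$ and using (P2), we obtain
\begin{align*}
Z_{k+1}^+&\ge Z(U_k)+D^-+2D^++2h(a_{k+1}-b_k)+2\\
&\ge M+2\min(D^-,D^+)+2\Big(d+\frac1d\Big)+2\\
&\ge M+2\Big(1+\frac1d\Big)R+2d+4 .
\end{align*}
Together with \eqref{eq:A4}, this proves $(\mathrm{II}_{k+1})$.
\end{proof}

\end{document}
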